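# The Value of a Perfect Weather Forecast in Stochastic HVAC Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic controllers for heating, ventilation and air-conditioning (HVAC) systems are often judged against a controller that knows the future. Yang, Hu and Spanos make this comparison for time-varying Markov chains fitted to 43 days of weather, and they notice that the weather occupies few levels at any given time. This paper asks how far these two quantities, $D$ days and $L$ levels, limit the value of foresight. We consider multi-zone buildings with linear thermal dynamics, convex costs and hard comfort bands, and we measure savings over a fixed set-point. *First*, we attach an easily computed index $\kappa$ to every chain and prove that the worst ratio of clairvoyant to causal savings lies between $1+\kappa$ and $3+\kappa$. *Second*, we achieve the upper bound with an explicit controller obtained from one convex program of polynomial size. *Third*, we determine the largest possible $\kappa$ for all $L$ and $D$, up to an absolute constant and with no restriction on the horizon. For fixed $L$ it is asymptotic to $2(\ln D)^{L-1}/(L-1)!$. It becomes linear in $D$ at $L\approx\ln D/(\tfrac12+\ln2)$.

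## Nomenclature

| Symbol | Meaning |
|---|---|
| $t,\ T$ | Stage and horizon |
| $s_t$ | Weather and occupancy state |
| $L,\ D$ | Number of levels per stage, number of days |
| $x_t,\ u_t$ | Temperature deviation, reduction in cooling |
| $A,\ a$ | Thermal matrix, bound on its norm |
| $b$ | Half-width of the comfort band |
| $J^{\rm C},\ J^{\rm PI}$ | Best causal and perfect-information savings |
| $\kappa_a,\ \kappa$ | Foresight index, with $\kappa=\kappa_1$ |

## I. Introduction

A building can store cooling within its comfort band, and a controller saves money by choosing when to fill and empty this store. The right choice depends on weather that has not yet occurred. It is therefore common to report how far a controller falls short of one with perfect information [1]–[3].

Yang, Hu and Spanos [1] report cost gaps of 6.5–12.9% for an office in Singapore. Their weather model has two particular features. Its transition matrices are empirical frequencies from $D=43$ days, estimated separately at each stage. It is also concentrated on a few levels at each stage, which they exploit to reduce computation. We ask whether these features bound the advantage of perfect information, and by how much.

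### A. Literature

For thermal storage, the gap to perfect information has mainly been measured by simulation [1]–[3]. Worst-case guarantees are known for the related problem of trading with a limited inventory. The optimal ratio is 2 for independent, identically distributed prices, and no approximation is possible under arbitrary correlation [4]. For independent prices and an initial stock, ratio 3 is achievable [5]. Distinct buying and selling prices are treated in [6]. These results do not cover Markov weather, coupled stores or the cubic power law of a fan.

Our question reduces to bounding the total variation of a martingale carried by a narrow Markov chain. The general entropy bound gives $\sqrt{2T\ln D}$ [7], which grows with the horizon. For regular branching programs, whose transition matrices are doubly stochastic, there are bounds linear in the width [8], [9]. For general programs of width $L$, the related first-level Fourier mass is $O(\log T)^{L-2}$ [10]. Sonin's theory gives qualitative finiteness results for martingales with few values [11]. Chazelle obtains powers of a logarithm for averaging systems, assuming symmetric communication and a lower bound on the nonzero weights [12]. To our knowledge, the joint dependence on $L$ and $D$ has not been determined.

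### B. Our Contributions

Theorem 1 determines the worst-case value of foresight for each individual Markov chain, up to an additive 2. Its controller never violates comfort and does not tabulate zone temperatures. Within our convex model, it therefore handles the multi-zone setting left open in [1].

Theorem 2 is a sharp variation inequality for time-varying Markov chains. It assumes nothing about mixing, symmetry or the transition probabilities. It joins the polylogarithmic and linear regimes in one formula, gives the exact leading constant in the former, and locates the transition between them.

Section II states the problem, Section III presents the controller and both theorems, Section IV applies them to the weather model of [1], and Section V concludes. The proofs are in the appendices.

## II. The Problem

### A. HVAC System Configuration

The building is a network of $d$ thermal nodes, each a zone or a wall. Every zone has its own cooling unit. As in [1], random heat gains enter the zones, while the walls receive only deterministic external gains.

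The office of [1] gives an instance if humidity is omitted, the fresh air unit is off, and the supply air is kept a fixed number of degrees below the room. Cooling is then proportional to air flow, and its cost is a linear chiller term plus a cubic fan term. We express comfort by a temperature band. The full non-convex model of [1], with humidity and a predicted mean vote constraint, is not covered.

### B. MDP Formulation

*1) System state:* The exogenous process $s_0,\dots,s_{T-1}$ is a finite, time-varying Markov chain. States of probability zero are discarded. The node temperatures form a vector $\vartheta_t\in\mathbb R^d$.

*2) Control variables:* After observing $s_t$, the controller chooses the cooling $z_t\in\mathbb R^d$. Each coordinate lies in a compact interval, which is $\{0\}$ for a wall.

*3) System dynamics:* We have $\vartheta_{t+1}=A\vartheta_t+w_t(s_t)-z_t$, with $\|A\|\le a\le1$. Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm. The condition holds with $a=1$ whenever $A$ is nonnegative with row sums at most one, as it is for the parameters of [1].

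The *reference thermostat* holds each zone at the midpoint of its band, and we assume that it is feasible. Its wall temperatures are deterministic, so its cooling $z_t^0(s_t)$ depends only on $t$ and $s_t$. Let $x_t$ be the deviation from its temperatures, and let $u_t=z_t^0(s_t)-z_t$. Then
$$x_0=0,\qquad x_{t+1}=Ax_t+u_t.\tag{1}$$

*4) Objective function:* The cost at each node is convex and continuous in its cooling, and may depend on $t$ and $s_t$. The saving over the reference is therefore
$$g_t(s,u)=\sum_i g_{t,i}(s,u_i),$$
where $g_{t,i}(s,\cdot)$ is concave on an interval containing $0$, and $g_{t,i}(s,0)=0$. We call these intervals the operating limits.

*5) Constraints:* Comfort requires $\|x_t\|\le b$ on every sample path. At the walls this follows from the constraint at the zones.

*6) Optimization problem:* We maximize $\mathbb E\sum_t g_t(s_t,u_t)$ subject to (1), comfort and the operating limits. The optimum is $J^{\rm C}$ when $u_t$ is a function of $s_0,\dots,s_t$. It is $J^{\rm PI}$ when $u_t$ may depend on the whole path.

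## III. Headroom Control

### A. Notations

For a stage $\tau$ and a state $s$ at that stage, define
$$M_t=\frac{\Pr(s_\tau=s\mid s_t)}{\Pr(s_\tau=s)},\qquad 0\le t\le\tau .$$
This is a nonnegative martingale with mean one. The *foresight index* is
$$\kappa_a=\max_{\tau,s}\sum_{t<\tau}a^{\tau-t}\,\mathbb E|M_{t+1}-M_t|,\qquad \kappa=\kappa_1.\tag{2}$$
It measures how much the forecast of a single future state is revised, and it can be computed by backward recursion.

An *$(L,D)$-chain* has at most $L$ states at each stage, each of probability at least $1/D$. A chain is *fitted to $D$ days* if its initial law and transition matrices are the empirical frequencies of $D$ paths. Its marginals are then multiples of $1/D$, so a fitted chain with at most $L$ levels per stage is an $(L,D)$-chain.

### B. The Controller

We first plan conditional mean temperatures in a band that is $K$ times too wide. The variables are vectors indexed by stage and exogenous state:
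$$\begin{aligned}
\max\quad&\sum_t\mathbb E\,g_t(s_t,\bar u_t(s_t))\\
\text{s.t.}\quad&\bar y_0=0,\qquad \bar y_t(s)=A\,\mathbb E[\bar x_t(s_{t-1})\mid s_t=s],\\
&\bar x_{t+1}(s)=\bar y_t(s)+\bar u_t(s),\qquad \|\bar x_{t+1}(s)\|\le Kb,\\
&\bar u_t(s)\text{ within the operating limits.}
\end{aligned}\tag{3}$$
With $L$ states per stage, this convex program has $O(dLT)$ variables. On-line, each zone carries out a fraction of its planned move, proportional to the headroom left in that direction.

> **Algorithm 1: Headroom Control**
>
> 1. *Off-line:* Solve (3) and set $\theta=1/(K+2)$.
> 2. *At stage $t$:* Observe $s=s_t$ and compute $y=Ax_t$.
> 3. For each node $i$, let $e_i\in\{-1,1\}$ be the sign of $\bar u_{t,i}(s)$, with $e_i=1$ at zero. Apply
> $$u_{t,i}=\lambda_i\bar u_{t,i}(s),\qquad \lambda_i=\theta\,\frac{b-e_iy_i}{b-e_i\theta\bar y_{t,i}(s)}.\tag{4}$$

Relaxing constraints to conditional expectations is an established idea [13], as is scaling down a relaxed solution to implement it on-line [14]. The new point is that the index (2) says how wide the planning band must be to dominate perfect information.

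**Theorem 1.** *Fix a Markov chain and $a\in(0,1]$.*

*(i) For every building with $\|A\|\le a$, Algorithm 1 satisfies all constraints on every path. With $K=1+\kappa_a$, its expected saving is at least $J^{\rm PI}/(3+\kappa_a)$. With $K=1$, it is at least $J^{\rm C}/3$.*

*(ii) For every $\varepsilon>0$, there is a one-node building with $A=a$ and cooling cost $z^3$ for which $J^{\rm C}>0$ and $J^{\rm PI}\ge(1+\kappa_a-\varepsilon)J^{\rm C}$.*

Appendix A contains the proof.

**Remark 1.** For independent stages, $M_t=1$ before $\tau$, so $\kappa\le2$ and the ratio is at most 5 for any number of zones. For arbitrary chains and $a<1$, we have $\kappa_a\le2a/(1-a)$. In all cases $\kappa_a\le\kappa$.

### C. Few Levels and Few Days

Let $\kappa^*(L,D)$ be the supremum of $\kappa$ over all $(L,D)$-chains and all horizons. By Theorem 1, the worst ratio $J^{\rm PI}/J^{\rm C}$ over these chains and all buildings lies in $[1+\kappa^*,\,3+\kappa^*]$.

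Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and put
$$\xi_i=\min\{U_i,\tfrac12\},\qquad \Pi_n=\xi_1\cdots\xi_n,\qquad \Phi_n(z)=\mathbb E\min\{z,1/\Pi_n\},$$
with $\Pi_0=1$. Clearly $\Phi_n(z)=z$ for $z\le2^n$. The variable $-\ln\xi_i-\ln2$ is zero or standard exponential, each with probability $1/2$. Conditioning on the number $j$ of exponential terms gives
$$\Phi_n(z)=\sum_{j=0}^n\binom nj\sum_{k=0}^j\frac{\ln^k(z/2^n)}{k!},\qquad z\ge2^n.\tag{5}$$

**Theorem 2.** *For all integers $L,D\ge2$,*
$$\tfrac14\Phi_{L-1}(D)\le\kappa^*(L,D)\le12\,\Phi_{L-1}(D).\tag{6}$$
*More precisely,*
$$\kappa^*(L,D)\le\min\{2(D-1),\ 2\Phi_{L-1}(2D)+4\Phi_{L-2}(2D)\}.\tag{7}$$
*For fixed $L$ and $D\to\infty$,*
$$\kappa^*(L,D)=(2+o(1))\frac{(\ln D)^{L-1}}{(L-1)!}.\tag{8}$$
*All three statements remain true if the supremum is restricted to chains fitted to $D$ days.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

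**Remark 2.** Few levels alone do not bound the value of foresight, since two levels already allow a ratio of about $2\ln D$. Once $D$ is fixed, however, the bound holds for every horizon and every sampling rate.

**Remark 3.** The mean of $-\ln\xi_1$ is $\mu=\frac12+\ln2$. If $L\ge(1+\varepsilon)\ln D/\mu$, the law of large numbers gives $\Phi_{L-1}(D)/D\to1$, so $\kappa^*=\Theta(D)$. If $L\le(1-\varepsilon)\ln D/\mu$, then $\kappa^*=O(D^{1-c})$ for some $c=c(\varepsilon)>0$. This follows from $\Phi_n(D)\le D^{1-\alpha}(\mathbb E\xi_1^{-\alpha})^n$ with $\alpha>0$ small.

## IV. Applications

### A. The Weather Model

In [1], temperature, humidity and occupancy have separate chains. If these are independent, $M_t$ is a product of three independent martingales of mean one. Changing one factor at a time in (2) gives
$$\kappa\le\kappa^{\rm temp}+\kappa^{\rm hum}+\kappa^{\rm occ}.$$
Theorem 2 can thus be applied to each component instead of the much larger product chain.

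For $D=43$ and $L=2,\dots,6$, the values of $\Phi_{L-1}(D)$ are approximately $5,14,26,37,42$. Bound (7) gives $\kappa<16$ for two levels, $\kappa<59$ for three, and $\kappa\le84$ in general. The entropy bound of [7] gives $\kappa<19$ at the $T=48$ stages used in [1], and about $104$ at the one-minute resolution of their data. Theorem 2 is therefore most informative for long or finely sampled horizons. For a given data set, one should compute (2) directly.

### B. A Case Study

Take 43 days and two levels, clear and overcast. On day $j$, let the sky be clear exactly at the stages $t<j$. Choose $\tau=42$ and the clear state. Then $M_t=43/(43-t)$ while the sky is clear, and $M_t=0$ otherwise. Hence
$$\kappa\ge\sum_{t=0}^{41}\frac{2}{43-t}\approx6.7 .$$
This example fits within 48 stages. By Theorem 1(ii), there is a room with a cubic fan cost in which no causal controller obtains more than about 13% of the perfect-information saving. The figure concerns savings over the reference, whereas the percentages in [1] concern total cost.

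## V. Conclusion

For convex HVAC control, one index of the weather chain determines the worst-case value of a perfect forecast up to an additive 2. An explicit multi-zone controller achieves the guarantee. For chains with $L$ levels fitted to $D$ days, the largest index has order $\Phi_{L-1}(D)$, uniformly in both parameters. It remains open to close the additive gap and to treat joint temperature and humidity constraints.

## Appendix A: Proof of Theorem 1

If $Z$ is a function of $s_0,\dots,s_{t-1}$, the Markov property gives
$$\mathbb E[Z\mid s_t]=\mathbb E\big[\mathbb E[Z\mid s_{t-1}]\bigm| s_t\big].\tag{9}$$

**The value of (3).** Let $(x,u)$ be any feasible perfect-information policy. Put $\bar u_t(s)=\mathbb E[u_t\mid s_t=s]$, and define $\bar x,\bar y$ by the recursions in (3). The operating limits hold. By Jensen's inequality, the objective of (3) is at least the saving of $(x,u)$.

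Fix $(\tau,s)$. Unrolling the recursions with (9), and then using Bayes' rule, gives
$$\bar x_{\tau+1}(s)=\sum_{t\le\tau}A^{\tau-t}\,\mathbb E[\bar u_t(s_t)\mid s_\tau=s]=\sum_{t\le\tau}A^{\tau-t}\,\mathbb E[M_tu_t].$$
Substitute $u_t=x_{t+1}-Ax_t$ and sum by parts:
$$\bar x_{\tau+1}(s)=\mathbb E[M_\tau x_{\tau+1}]+\sum_{t<\tau}A^{\tau-t}\,\mathbb E[(M_t-M_{t+1})x_{t+1}].$$
This has norm at most $(1+\kappa_a)b$. So (3) has value at least $J^{\rm PI}$ when $K=1+\kappa_a$.

If $(x,u)$ is causal, (9) instead gives $\bar x_{t+1}(s)=\mathbb E[x_{t+1}\mid s_t=s]$ by induction. So (3) has value at least $J^{\rm C}$ when $K=1$.

**The on-line rule.** Now let $(\bar x,\bar y,\bar u)$ solve (3), and let $(x,u)$ be generated by Algorithm 1. We prove by induction that
$$\|x_{t+1}\|\le b,\qquad \mathbb E[x_{t+1}\mid s_t]=\theta\bar x_{t+1}(s_t).$$
At stage $t$ we have $\|y\|\le b$ and $\mathbb E[y\mid s_t]=\theta\bar y_t(s_t)$. This is trivial for $t=0$, and otherwise follows from the induction hypothesis and (9).

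Since $\|\bar y_t\|\le Kb$, the denominator in (4) is at least $(1-\theta K)b=2\theta b$. Therefore $0\le\lambda_i\le1$ and $\mathbb E[\lambda_i\mid s_t]=\theta$. These facts give the operating limits and the required conditional mean. Moreover, $e_ix_{t+1,i}\ge e_iy_i\ge-b$, and
$$b-e_ix_{t+1,i}=(b-e_iy_i)\,\frac{b-e_i\theta\bar x_{t+1,i}(s_t)}{b-e_i\theta\bar y_{t,i}(s_t)}\ge0 .$$
This completes the induction.

Concavity and $g_{t,i}(s,0)=0$ give $g_{t,i}(s,\lambda_i\bar u_{t,i})\ge\lambda_i\,g_{t,i}(s,\bar u_{t,i})$. The expected saving is thus at least $\theta$ times the value of (3), which proves (i).

**Tightness.** Let $(\tau,s)$ attain (2), and fix $\delta>0$. Set $p_t=\delta+a^{\tau-t}M_t$ for $t\le\tau$, set $p_t=\delta$ for $\tau<t<T$, and set $p_T=0$. Choose the heat gains so that $z_t^0=\sqrt{p_t/3}$, and allow cooling in $[0,1+\max z^0]$.

Comfort implies $|u_t|\le2b$. For small $b$ the operating limits are therefore inactive, and the saving is
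$$\sum_tp_tu_t+O(b^2)=\sum_t(p_t-ap_{t+1})x_{t+1}+O(b^2).$$
Each $x_{t+1}$ can be chosen freely in $[-b,b]$ at stage $t$. Hence, as $b\to0$,
$$\frac{J^{\rm PI}}b\to\sum_t\mathbb E|p_t-ap_{t+1}|,\qquad
\frac{J^{\rm C}}b\to\sum_t\mathbb E\big|p_t-a\mathbb E[p_{t+1}\mid s_t]\big| .$$
As $\delta\to0$, these limits tend to $1+\kappa_a$ and $1$. This proves (ii). ∎

## Appendix B: Proof of Theorem 2, Upper Bounds

The proof first converts the lower bound on probabilities into a lower bound on the spacing between values of a dual martingale. It then inducts on the number of these values.

For a finitely valued variable $Y$ with distribution function $F$ and independent copy $Y'$, let
$$\gamma(Y)=\tfrac12\mathbb E|Y-Y'|=\int F(1-F).$$
For a martingale $N$, let $\gamma_j$ be $\gamma$ of the conditional law of $N_j$ given its past. A *value* of a variable always means one of positive probability.

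### 1) A dual martingale

The following construction is related to evolving sets [15].

**Lemma 1.** *In an $(L,D)$-chain, let $X_t=\Pr(s_\tau=s\mid s_t)$ and $q=\Pr(s_\tau=s)$. There is a $[0,1]$-valued martingale $N_0=q,N_1,\dots,N_\tau$ such that each $N_j$ has at most $L-1$ values in $(0,1)$, distinct values of $N_j$ differ by at least $1/D$, and*
$$\sum_{t<\tau}\mathbb E|X_{t+1}-X_t|\le2\,\mathbb E\sum_j\gamma_j.\tag{10}$$

*Proof.* For a $[0,1]$-valued variable $X$, let $X^\dagger$ be the function $y\mapsto\Pr(X>y)$ evaluated at a uniform point of $(0,1)$. Integration over $y$ gives
$$\mathbb EX^\dagger=\mathbb EX,\qquad \gamma(X^\dagger)=\mathbb E[X(1-X)],$$
and, for $v\in[0,1]$,
$$\mathbb E\min\{X^\dagger,v\}=\max\{\mathbb E[XZ]:0\le Z\le1,\ \mathbb EZ=v\}.\tag{11}$$
In particular, (11) is convex in $X$.

We build a martingale transition from the law of $X_{t+1}^\dagger$ to that of $X_t^\dagger$. Put $Q_y=\Pr(X_{t+1}>y\mid s_t)$, so that $X_t=\int_0^1Q_y\,dy$. Then
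$$\mathbb E|X_{t+1}-X_t|\le\int_0^1\mathbb E\big|\mathbf 1_{\{X_{t+1}>y\}}-Q_y\big|\,dy=2\int_0^1\gamma(Q_y^\dagger)\,dy.\tag{12}$$

Draw $y$ uniformly and set $W=\Pr(X_{t+1}>y)$. The events $\{X_{t+1}>y\}$ are nested, so $W$ determines the event, and hence $Q_y$. Given $W$, draw $W'$ from the law of $Q_y^\dagger$. Then $\mathbb E[W'\mid W]=W$.

Convexity of (11) gives $\mathbb E\min\{W',v\}\ge\mathbb E\min\{X_t^\dagger,v\}$ for all $v$, and both variables have mean $q$. Thus $W'$ precedes $X_t^\dagger$ in convex order. By Strassen's theorem [16], two integrable laws in convex order are joined by a martingale transition. Apply such a transition to $W'$.

By Jensen's inequality, this extra step cannot decrease $\gamma$ of the conditional law given $W$. Chaining the composite transitions for $t=\tau-1,\dots,0$ and summing (12) gives (10).

Finally, $X_\tau^\dagger=q$, and $N_j$ has the law of $X_{\tau-j}^\dagger$. Its values are probabilities of nested sets of states. This gives both claims about the values. ∎

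### 2) Martingales with few values

Call a martingale *separated* if each $N_j$ has finitely many values and distinct values of $N_j$ differ by at least 2. Put $\Psi_n=\Phi_n+2\Phi_{n-1}$.

**Lemma 2.** *For every integer $n\ge1$ and real $R\ge1$, there is a concave function $V$ on $\mathbb R$, with*
$$V(y)=-\Psi_n(R)\operatorname{dist}(y,[0,R])\quad\text{for }y\notin(0,R),\tag{13}$$
*that has the following property. Let $N_0,\dots,N_m$, $m\ge1$, be a separated martingale starting at $r\in[0,R]$. Suppose that each $N_j$ has at most $n$ values in $(0,R)$ and that $N_m$ has none. If $\sigma$ is the first $j\ge1$ with $N_j\notin(0,R)$, then*
$$\mathbb E\sum_{j\le\sigma}\gamma_j\le V(r)-\mathbb EV(N_\sigma).\tag{14}$$

*Proof.* **Construction of $V$.** Let $\phi=\Phi_0$ if $n=1$, and $\phi=\Psi_{n-1}$ otherwise. This function is concave and nondecreasing. On $[0,1]$ it equals $z$ if $n=1$, and $3z$ otherwise. Set
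$$h=\min\{1,R/2\},\qquad \omega(z)=\frac{\phi(\min\{z,R/2\})}{\min\{z,R/2\}}.$$
Then $\omega$ is nonincreasing. Since $\mathbb E[\Phi_k(R\xi_1)/\xi_1]=\Phi_{k+1}(R)$,
$$\int_0^R\omega=\mathbb E\frac{\phi(R\xi_1)}{\xi_1}=\Psi_n(R)-2\cdot\mathbf 1_{\{n=1\}}.$$
For $0\le y\le R/2$, define
$$V(y)=V(R-y)=y\int_{\max\{y,h\}}^R\omega+\mathbf 1_{\{n=1\}}\min\{y,h\},$$
and extend $V$ by (13).

The function $V$ is linear on $[0,h]$. At each of $0$ and $h$, its slope drops by at least $1+h$ if $n=1$, and by at least $3h\ge1+h$ otherwise. On $(h,R/2]$, the derivative $V'(y)=\int_y^R\omega-\phi(y)$ is nonincreasing and vanishes at $R/2$. Thus $V$ is concave, and it is differentiable on $(h,R-h)$.

**Two estimates.** For $h<y<R-h$, we claim that
$$V(y)/y-V'(y)\ge\phi(y),\qquad \Psi_n(R)-V'(y)\ge2\phi(y).\tag{15}$$
The first is immediate for $y\le R/2$. For $y=R-z$ with $z<R/2$, its left side is at least
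$$\frac R{R-z}\int_z^R\omega-\phi(z)\ge2\phi(R/2)-\phi(z)\ge\phi(R-z),$$
by monotonicity of $\omega$ and concavity of $\phi$.

The first estimate says that $(V(y)/y)'\le-\phi(y)/y$. Also, $V(h)/h\le\Psi_n(R)-\int_0^h\phi(z)\,dz/z$. Integration gives
$$V(y)/y\le\Psi_n(R)-\int_0^y\phi(z)\frac{dz}z\le\Psi_n(R)-\phi(y).$$
Combining this with the first estimate proves the second.

For $h<r<R-h$, let $\Delta(y)=V(r)+V'(r)(y-r)-V(y)\ge0$. By (13), (15) and symmetry,
$$\Delta(y)\ge\begin{cases}\phi(r)\,(r+2|y|),&y\le0,\\ \phi(R-r)\,\big(R-r+2(y-R)\big),&y\ge R.\end{cases}\tag{16}$$
Whenever $\mathbb EY=r$, we have $\mathbb E\Delta(Y)=V(r)-\mathbb EV(Y)$.

**Induction.** We induct on $n$, for all $R$ at once, and then on $m$. It suffices to prove (14) with $\sigma$ replaced by some stopping time $\rho$ satisfying $1\le\rho\le\sigma$. Indeed, on each history with $\rho<\sigma$, the remaining martingale satisfies the hypotheses with fewer steps.

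*Case 1: $r\le h$ or $r\ge R-h$.* By symmetry assume $r\le h$, and take $\rho=1$. Let $I=[0,h]$. Distinct values $y,y'$ of $N_1$ are at least 2 apart, so
$$|y-y'|\le\operatorname{dist}(y,I)+\operatorname{dist}(y',I)+\tfrac h2|y-y'|.$$
Since $2/(2-h)\le1+h$, it follows that
$$\gamma_1\le(1+h)\,\mathbb E\operatorname{dist}(N_1,I)\le V(r)-\mathbb EV(N_1).$$
The last inequality uses the linearity of $V$ on $I$ and its slope drops at $0$ and $h$.

In the remaining cases, $h=1$ and $1<r<R-1$.

*Case 2: $n=1$.* Take $\rho=1$ and $Y=N_1$. Let $v$ be the value of $Y$ in $(0,R)$, or $v=r$ if there is none. By symmetry assume $v\ge r$. With $p=\Pr(Y\le0)$ and $p'=\Pr(Y\ge R)$,
$$\gamma_1=\int F(1-F)\le\mathbb EY^-+vp(1-p)+(R-v)p'+\mathbb E(Y-R)^+.$$
Now $v(1-p)\le\mathbb EY^+=r+\mathbb EY^-$. Since $\phi(r)=\phi(R-r)=1$, (16) gives
$$\gamma_1\le rp+2\mathbb EY^-+(R-r)p'+\mathbb E(Y-R)^+\le\mathbb E\Delta(Y).$$

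*Case 3: $n\ge2$.* Let $k\ge1$ be the first index for which $N_k$ has no value in $(0,r)$ or has no value in $(r,R)$. This index is deterministic and at most $m$. By symmetry, assume that $N_k$ has no value in $(0,r)$.

For $1\le j<k$, some value of $N_j$ lies in $(r,R)$, so at most $n-1$ lie in $(0,r)$. The lemma for $n-1$ therefore applies to $N_0,\dots,N_k$ on the interval $(0,r)$, starting from its right endpoint.

Let $\rho$ be the first $j\ge1$ with $N_j\notin(0,r)$, and put $Y=N_\rho$. Then $\rho\le\sigma$ and $\mathbb EY=r$. Hence
$$\mathbb E(Y-r)^+=\mathbb E(r-Y)^+=r\Pr(Y\le0)+\mathbb EY^-.$$
The induction hypothesis and (16) now give
$$\mathbb E\sum_{j\le\rho}\gamma_j\le\phi(r)\,\mathbb E[Y^-+(Y-r)^+]=\phi(r)\big(r\Pr(Y\le0)+2\mathbb EY^-\big)\le\mathbb E\Delta(Y).\qquad∎$$

### 3) Completing the upper bounds

Take the martingale of Lemma 1, append a martingale step to $\{0,1\}$, and multiply by $2D$. The result is separated and stays constant after reaching $0$ or $2D$.

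Apply Lemma 2 with $n=L-1$, $R=2D$ and $r=2Dq$. We have $V(N_\sigma)=0$, and concavity gives $V(r)\le\Psi_n(R)r$. In the original scale, this reads
$$\mathbb E\sum_j\gamma_j\le q\,\Psi_{L-1}(2D).$$
Dividing (10) by $q$ gives $\kappa\le2\Psi_{L-1}(2D)$.

In the original scale, the spacing also gives $\gamma_j\le D\operatorname{Var}(N_j\mid\text{past})$. Thus $\mathbb E\sum_j\gamma_j\le Dq(1-q)$, and $\kappa\le2(D-1)$ because $q\ge1/D$. This proves (7).

The upper bound in (6) follows from $\Phi_{n-1}\le\Phi_n$ and $\Phi_n(2D)\le2\Phi_n(D)$. The upper bound in (8) follows from (5) and (7). ∎

## Appendix C: Proof of Theorem 2, Lower Bounds

We construct the data backward in time by recursive averaging, in the spirit of the lower bounds in [12]. An *averaging step* partitions a list of numbers into groups and replaces each number by its group mean. Its *movement* is the sum of the absolute changes.

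**The procedure.** The procedure $\mathrm{Mix}_n(R)$ starts from $R\ge2$ numbers, of which $R-1$ are equal and one differs from them by $\delta$ in absolute value. It makes all of them equal, using at most $n+1$ groups per step. For $n=0$ it is a single global averaging.

For $n\ge1$, it maintains two blocks of equal numbers, the first being initially the exceptional number. A *transfer* moves one index from one block to the other. It then equalizes the enlarged block, of size $k$, by $\mathrm{Mix}_{n-1}(k)$. The rest of the donor block forms one additional group, so at most $n+1$ groups are used.

Put $m=\lfloor R/2\rfloor$. Transfer into the first block until it has size $m$. Then alternate between transfers into the first block and into the second, stopping if a block becomes empty. These later transfers have $k\le m+1$. After an arbitrarily large finite number of them, finish with a global averaging.

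**Its movement.** Write the supremum of the total movement as $2\delta(R-1)\beta_n(R)$. We claim that
$$\beta_n(R)\ge\underline\beta_n(R):=\mathbb E\frac1{3+(R-3)\Pi_n}.\tag{17}$$
For $n=0$, both sides equal $1/R$.

For $n\ge1$, let $G$ be the sum of all pairwise distances, initially $\delta(R-1)$. A transfer made when the blocks are $\delta'$ apart multiplies that gap by $(k-1)/k$. It therefore decreases $G$ by
$$(k-1)(R-k+1)\delta'-(k-1)(R-k)\delta'=(k-1)\delta'.$$
Its movement can be made arbitrarily close to $2\beta_{n-1}(k)$ times this decrease.

The initial transfers have $k=2,\dots,m$ and $\delta'=\delta/(k-1)$, so each decreases $G$ by $\delta$. During the alternating transfers the gap shrinks geometrically, so in the limit they use up the remaining $\delta(R-m)$. Since $\underline\beta_{n-1}$ is decreasing, induction gives
$$\beta_n(R)\ge\mathbb E\,\underline\beta_{n-1}(k),\qquad k=1+\min\{\lceil U_1(R-1)\rceil,m\}=1+\lceil\xi_1(R-1)\rceil .$$
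As $\xi_1\le\frac12$, we have $k-3\le\xi_1(R-3)$. This proves (17).

**The data.** Run $\mathrm{Mix}_{L-1}(D)$ on $(1,0,\dots,0)$, and let $\tau$ be its number of steps. Regard the indices as days. At stage $\tau$, put the exceptional day in a state $s$ and all other days in a second state. At stage $\tau-j$, let the state of each day be its group in step $j$. Every stage then has at most $L$ states.

In the fitted chain, consecutive states have their empirical joint law. The backward recursion for $\Pr(s_\tau=s\mid s_t)$ is therefore exactly the averaging above. Since $\Pr(s_\tau=s)=1/D$, the sum in (2) with $a=1$ equals the total movement.

By (17), the supremum of $\kappa$ over these fitted chains is at least
$$2(D-1)\,\mathbb E\frac1{3+D\Pi_{L-1}}\ge\frac{2(1-1/D)}{1+\varepsilon}\,\Phi_{L-1}(\varepsilon D/3)$$
for every $\varepsilon>0$. Here we used $3/D+\Pi\le(1+\varepsilon)/\min\{\varepsilon D/3,1/\Pi\}$.

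Taking $\varepsilon=3$ gives the lower bound in (6). Letting $D\to\infty$ and then $\varepsilon\to0$, and using (5), gives the lower bound in (8). ∎
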